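# Uniqueness and Sharp Resolution Limits for Analytical Ultracentrifugation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sedimentation velocity experiment records a superposition of solutions of the Lamm equation. The task is to recover the distribution of the sedimentation coefficient $s$ and the diffusion coefficient $D$ in the sample. We prove that the joint distribution of $(s,D)$ is determined by the data on any open set of radii and times, even in the presence of unknown baselines.

We also find the best possible resolution at noise level $\varepsilon$ when recording begins at the start of the run. It has the exact order $\log\log(1/\varepsilon)/\log(1/\varepsilon)$ for general distributions, and $\varepsilon^{1/(2k-1)}$ for mixtures of $k$ species, however close they are. If $D$ is tied to $s$ by a scaling law, the order is $\varepsilon^{1/(2k-1)}/\min(k,\log(1/\varepsilon))$, uniformly in $k$ and $\varepsilon$.

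As an application, for every $0\le q<1$ and small noise, $\ell_q$-penalized least squares on finitely many measurements returns the correct number of peaks, with errors of order $\varepsilon$.

## 1 Introduction

Analytical ultracentrifugation characterizes macromolecules by observing how they sediment and diffuse in a spinning cell. Each species obeys the Lamm equation [12], so a dilute mixture leads to a Fredholm equation of the first kind. Its numerical inversion is a standard tool of biophysics. One either ties $D$ to $s$ and computes a size distribution [15], or computes the joint size-and-shape distribution of $(s,D)$, cf. [2, 3].

Ehler [6] treated the first of these equations with nonnegativity and $\ell_q$-shrinkage, $q<1$. In an antibody sample he found peaks that maximum entropy regularization did not resolve on the same grid. The evidence for these peaks was numerical. This raises the questions of what the data determine, at which resolution, and how much sparsity helps.

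Classical theory gives partial answers, cf. [7]. The initial dilution in the middle of the cell encodes the moments of $s$. The equilibrium profile is a Laplace transform in $s/D$, and Archibald's method [1] reads the mean of $s/D$ off the meniscus. However, the distributions of $s$ and of $s/D$ do not determine the joint distribution. Sparse recovery is well understood for Fourier and Gaussian kernels [4, 17], and for general kernels under determinantal, nondegeneracy, or identifiability hypotheses [5, 8, 14]. We know of no uniqueness theorem for the joint distribution, and of no sharp stability estimate for either equation.

We prove both for the Lamm equation on a finite cell, without approximating its kernel. The main step is a Hölder estimate for all mixed moments of $s/D$ and $1/D$. We extract these moments from the boundary layer at the meniscus, using Kannai's transmutation to a wave equation [9] and a WKB construction. For sparse nonnegative distributions, the Hölder estimate improves itself to a Lipschitz estimate. The passage from moments to transport distances follows the interpolation method of Wu and Yang [17], which we combine with Kergin interpolation [11, 13].

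Section 2 formulates the inverse problem, and Section 3 analyzes the kernel. Uniqueness and the resolution limits are proved in Section 4. Section 5 treats finitely many measurements, Section 6 treats $\ell_q$-penalties, and Section 7 lists what remains open.

## 2 The Lamm Equation and Its Inversion

### 2.1 Sedimentation Profiles

We choose units in which the angular velocity is $1$ and the cell extends from the meniscus $r=1$ to the bottom $r=b$. The concentration $K(r,t)$ and the flux $J(r,t)$ of a species $(s,D)$ satisfy
$$
\partial_tK=-\frac1r\partial_rJ,\qquad J=sr^2K-Dr\,\partial_rK,\qquad J|_{r=1}=J|_{r=b}=0,\qquad K|_{t=0}=1 .\tag{1}
$$
Let $0<s_0<s_1$ and $0<D_0<D_1$. We consider two parameter sets.

- In the **size model**, $\Theta=[s_0,s_1]$, and $D=D(s)>0$ is real-analytic with nowhere vanishing derivative. This includes the law $D\propto s^{-1/2}$ of [15].
- In the **size-and-shape model**, $\Theta=[s_0,s_1]\times[D_0,D_1]$.

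A finite signed measure $\rho$ on $\Theta$ produces the signal
$$
(\mathcal T\rho)(r,t)=\int_\Theta K(r,t;\vartheta)\,d\rho(\vartheta).
$$

We will work with
$$
\beta=\frac{s}{2D},\qquad \lambda=\frac1D,\qquad w=\frac{s}{\sqrt D}=\frac{2\beta}{\sqrt\lambda}.
$$
Fix a compact rectangle $R\subset(0,\infty)^2$ containing all values of $(\beta,\lambda)$. Fix also a bounded open neighborhood $\mathcal O\subset\mathbb C^2$ of $R$ on which $|\arg\lambda|<\pi/8$ and $|\beta|,|\lambda|$ are bounded away from zero. We put
$$
\|\rho\|_*=\sup\Big\{\Big|\int F(\beta,\lambda)\,d\rho\Big| : F\text{ holomorphic on }\mathcal O,\ |F|\le1\Big\}.
$$
This norm is at most the total variation of $\rho$.

### 2.2 Data and Resolution

A *window* is a product $\Omega=I\times I'$ of nonempty bounded open intervals $I\subset(1,b)$ and $I'\subset(0,\infty)$. It is *early* if $I'=(0,T)$. The interval $I$ may stay away from both ends of the cell.

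Measured profiles contain unknown offsets that depend only on $r$ or only on $t$, cf. [16]. We therefore use the Hilbert seminorm
$$
\|f\|_\Omega=\inf_{f_1,f_2}\|f(r,t)-f_1(r)-f_2(t)\|_{L_2(\Omega)} .
$$

Let $\mathcal P$ be the set of nonnegative measures on $\Theta$ of mass at most one, and let $\mathcal P_k$ consist of those supported on at most $k$ points. Errors are measured by
$$
d(\mu,\nu)=\sup\Big\{\int\phi\,d(\nu-\mu):|\phi|\le1,\ \operatorname{Lip}\phi\le1\Big\}.
$$
For probability measures, this is equivalent to the Wasserstein distance $W_1$. We define
$$
E_m(\varepsilon)=\sup\{d(\mu,\nu):\|\mathcal T(\nu-\mu)\|_\Omega\le\varepsilon\},
$$
where the pairs range over the following classes.

| Index | Pairs | Meaning |
|---|---|---|
| $m=2k-1$ | $\mu,\nu\in\mathcal P_k$ | sparse sample, sparse fit |
| $m=2k$ | $\mu\in\mathcal P_k$, $\nu\in\mathcal P$ | sparse sample, any nonnegative fit |
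| $m=\infty$ | $\mu,\nu\in\mathcal P$ | arbitrary sample |

For $m=2k-1$ and $m=\infty$, the triangle inequality shows that the worst-case error of the best reconstruction method at noise level $\varepsilon$ lies between $\frac12E_m(\varepsilon)$ and $E_m(2\varepsilon)$.

Unless stated otherwise, constants $c,C>0$ and $\theta\in(0,1)$ depend only on $b$, the model, and the window. They may change from line to line.

## 3 The Kernel near the Meniscus

We have $K(r,t)=u(r,t/\lambda;\beta)$, where $u$ solves (1) with $D=1$ and $s=2\beta$. Let $\mathcal R=\{r\in\mathbb C:\operatorname{dist}(r,[1,b])<\frac12\}$ and $\mathcal S=\{t\ne0:|\arg t|<\pi/8\}$.

**Lemma 3.1.**

(i) *As an $L_2(1,b)$-valued function, $u$ is holomorphic for $|\arg t|<\pi/3$ and $\beta\in\mathbb C$, and $\|u\|_{L_2}\le Ce^{C|\beta|^2|t|}$.*

(ii) *$K$ extends holomorphically to $\mathcal R\times\mathcal S\times\mathcal O$, and $|K|\le e^{C(|t|+1/|t|)}$ there.*

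*Proof.* The equation is $u_t=\mathcal Lu$, where $-\mathcal L$ is associated with the form
$$
\mathfrak a(u,v)=\int_1^b(u'-2\beta ru)\,\overline{v'}\,r\,dr
$$
on $H^1\subset L_2(r\,dr)$. These forms are a holomorphic family of type (B), so the semigroup is holomorphic in $(t,\beta)$, cf. [10, Chapters VII and IX]. For $|\varphi|\le\pi/3$,
$$
\operatorname{Re}e^{i\varphi}\mathfrak a(u,u)\ge\tfrac12\|u'\|^2-2b|\beta|\|u\|\|u'\|\ge-2b^2|\beta|^2\|u\|^2 .
$$
This gives (i).

Now let $\beta$ be bounded, $|\arg t|<\pi/4$, and $u_n=\partial_t^nu$. Cauchy's estimate gives $\|u_n\|_{L_2}\le C^{n+1}n!\,|t|^{-n}e^{C|t|}$. Since $\mathcal Lu_n=u_{n+1}$, we also have $\|u_n\|_{C^1[1,b]}\le C(\|u_n\|_{L_2}+\|u_{n+1}\|_{L_2})$.

Regard $\mathcal L$ as an ordinary differential expression on $\mathcal R$. Let $e_n$ solve $\mathcal Le_n=0$ with the Cauchy data of $u_n$ at $r=1$, and let $\mathcal V$ invert $\mathcal L$ with zero Cauchy data. The kernel of the Volterra operator $\mathcal V$ is $O(|r-r'|)$, so $\|\mathcal V^n\|\le C^n/(2n)!$ in the supremum norm. Iterating $u_n=e_n+\mathcal Vu_{n+1}$ yields $u=\sum_n\mathcal V^ne_n$ on $[1,b]$. This series converges on $\mathcal R$, locally uniformly in $(t,\beta)$, and is bounded by $e^{C(|t|+1/|t|)}$. Replacing $t$ by $t/\lambda$ proves (ii). ∎

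From now on, let
$$
x=r-1,\qquad g(x)=\sqrt r\,e^{\beta(r^2-1)/2},\qquad V(x)=\beta^2r^2+\frac3{4r^2}.
$$
The boundary layer is described by the Goursat problem
$$
G_{\tau\tau}=G_{xx}-VG,\qquad G(x,x)=1,\qquad G(0,\tau)=\cos(2\sqrt\beta\,\tau).\tag{2}
$$
In the coordinates $\xi=(\tau+x)/2$ and $\eta=(\tau-x)/2$, it is equivalent to
$$
G(\xi,\eta)=\cos(4\sqrt\beta\,\eta)-\int_\eta^\xi\!\!\int_0^\eta V(\xi'-\eta')\,G(\xi',\eta')\,d\eta'\,d\xi'.\tag{3}
$$
The integral operator is a contraction on a small bidisc. Hence there is $\tau_0>0$, with $2\tau_0<\min(\frac14,b-1)$, such that $G$ is holomorphic and bounded for $|x|,|\tau|\le2\tau_0$ and $(\beta,\lambda)\in\mathcal O$.

The integral operator also raises the order of vanishing at the origin by two. Therefore (3) has only one formal power series solution, and its coefficients are polynomials in $\beta$. Returning to the variables $(x,\tau)$, we define
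$$
H_j(x,\beta)=g(x)\int_0^1y^{2j}\,G(x,yx)\,dy,\qquad j\ge0.
$$

**Lemma 3.2.** *Let $0\le x\le\tau_0$, $p=1/(4t)\ge1$, and $N\ge1$. Then*
$$
\sqrt{\pi t}\,J(1+x,t)=\sum_{n=0}^{2N-1}a_n\,p^{-(n+1)/2}+w\sum_{j=0}^{N-1}\frac{(-p\lambda)^j}{j!}\,x^{2j+1}H_j(x,\beta)+R_N,\tag{4}
$$
*where the $a_n$ do not depend on $p$. The remainder is holomorphic in $(\beta,\lambda)\in\mathcal O$ and satisfies*
$$
|R_N|\le(C_1N/p)^N+(C_1px^2/N)^N .
$$

*Proof.* The flux $\tilde J=2\beta r^2u-ru_r$ of $u$ vanishes at both ends of the cell and solves
$$
\tilde J_t=\tilde J_{rr}-(2\beta r+1/r)\tilde J_r .
$$
As $t\to0$, we have $u\to1$ in $H^1$, and hence $\tilde J\to2\beta r^2$ in $L_2$. Writing $\tilde J=2\beta g\psi$, we obtain the Dirichlet problem
$$
\psi_t=\psi_{xx}-V\psi,\qquad \psi|_{t=0}=\psi_0:=r^2/g .
$$
Direct computation gives $\psi_0(0)=1$ and $\psi_0''-V\psi_0=-4\beta\psi_0$.

Let $W$ be the weak solution of $W_{\tau\tau}=W_{xx}-VW$ with Dirichlet conditions and initial data $(\psi_0,0)$. After odd periodic extension, Picard iteration in d'Alembert's formula shows that $W$ is entire in $\beta$, and that $|W|\le Ce^{C\tau}$ for bounded $\beta$. For real $\beta$, the spectral theorem gives Kannai's formula $\psi=(\pi t)^{-1/2}\int_0^\infty e^{-\tau^2/4t}W\,d\tau$. Since $J=s\,g\,\psi(x,Dt)$,
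$$
\sqrt{\pi t}\,J(1+x,t)=w\,g(x)\int_0^\infty e^{-p\lambda\tau^2}\,W(x,\tau)\,d\tau .\tag{5}
$$
The right-hand side is holomorphic on $\mathcal O$.

The difference $\psi_0(x)\cos(2\sqrt\beta\tau)-W$ solves the wave equation with zero initial data and boundary value $\cos(2\sqrt\beta\tau)$ at $x=0$. For $x,\tau\le\tau_0$, the bottom of the cell has no influence on it. It vanishes for $\tau<x$, and for $\tau>x$ d'Alembert's formula for it is (3). Thus, in this region,
$$
W=A+G\,\mathbf 1_{\{\tau<x\}},\qquad A:=\psi_0(x)\cos(2\sqrt\beta\tau)-G=\sum_{n\ge0}A_n\tau^n,
$$
with $|A_n|\le C(2\tau_0)^{-n}$. Considering $\tau\le\tau_0$ and $\tau>\tau_0$ separately, we find
$$
\Big|W-G\,\mathbf 1_{\{\tau<x\}}-\sum_{n<2N}A_n\tau^n\Big|\le Ce^{C\tau}(\tau/\tau_0)^{2N}\quad\text{for almost all }\tau>0.
$$

Insert this decomposition into (5). The monomials $A_n\tau^n$ give the first sum in (4), and the error above contributes at most $(CN/p)^N$. In $\int_0^xe^{-p\lambda\tau^2}G\,d\tau$, we expand the exponential to order $N-1$. This gives the second sum. Since $\operatorname{Re}\lambda>0$, the resulting error is at most $C(p|\lambda|x^2)^N/N!\le(Cpx^2/N)^N$. ∎

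The two sums in (4) involve different powers of $p$, which will allow us to isolate $\lambda^jH_j$. The next lemma shows that the Taylor coefficients of $H_j$ form a triangular system in $\beta$. For the sharp rate it is essential that each step below the leading coefficient costs only a polynomial factor.

**Lemma 3.3.** *The coefficient of $x^n$ in $H_j(x,\beta)$ has the form $\sum_{l=0}^n\gamma^j_{n,l}\,\beta^{n-l}$, where*
$$
\gamma^j_{n,0}\ge\frac1{(2j+1)\,n!},\qquad|\gamma^j_{n,l}|\le(Cn^7)^l\,\gamma^j_{n,0}\quad(1\le l\le n).
$$

*Proof.* The case $n=0$ is clear, so let $n\ge1$. Put $h=1/\beta$ and $\Gamma(X,Y)=G(hX,hY)$. Then (2) becomes
$$
\Gamma_{YY}=\Gamma_{XX}-U\Gamma,\qquad\Gamma(X,X)=1,\qquad\Gamma(0,Y)=\cos(2\sqrt h\,Y),\tag{6}
$$
with $U=(1+hX)^2+\frac34h^2(1+hX)^{-2}$. Moreover, $g=\sqrt{1+hX}\,e^{X+hX^2/2}$.

The Taylor coefficients of $g\Gamma$ are polynomials in $h$, and those of $gG$ are polynomials in $\beta$. Hence the coefficient of $x^n$ in $g(x)G(x,yx)$ is $\sum_{l=0}^n\gamma_l(y)\beta^{n-l}$, where $\gamma_l(y)$ is the coefficient of $X^nh^l$ in $g\,\Gamma(X,yX)$. It suffices to prove, for $0\le y<1$,
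$$
\gamma_0(y)\ge1/n!,\qquad|\gamma_l(y)|\le(Cn^7)^l\,\gamma_0(y),\tag{7}
$$
and to integrate against $y^{2j}\,dy$.

*Step 1: a Riccati equation.* Consider the algebra spanned by $X^ih^l$, $0\le i\le l\le n$, with products taken modulo $h^{n+1}$. It carries the submultiplicative norm
$$
\Big\|\sum c_{il}X^ih^l\Big\|=\sum|c_{il}|\,(4n^2)^i\,h_0^l,\qquad h_0=\frac1{32n^4}.
$$
We have $\|\partial_X\|\le1/(4n)$ and $\|U-1\|\le1/(2n^2)$. For $|\kappa|\ge1/n$, the map
$$
v\mapsto\frac1{2\kappa}\,(v_X+v^2+1-U)
$$
therefore preserves the ball $\|v\|\le1/n$.

Its iterates starting from $0$ have no $h^0$-term. They become stationary, because differentiation and multiplication by an iterate both raise the grade $2l-i\le2n$ of a monomial. The resulting fixed point $v$ satisfies $\|v\|\le1/n$ and is a polynomial in $1/\kappa$ without constant term. If $\kappa^2=\zeta^2+1$, then
$$
v_X+(v-\kappa)^2\equiv\zeta^2+U\pmod{h^{n+1}}.\tag{8}
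$$

*Step 2: a contour integral.* Write $\zeta=\sinh z$ and $\kappa=\cosh z$. For $|h|\le h_0$, let
$$
\tilde\Gamma(X,Y)=\frac1{2\pi i}\oint\frac{\zeta}{\zeta^2+4h}\exp\Big(\zeta Y-\kappa X+\int_0^Xv\Big)\,d\zeta .
$$
The contour is any positively oriented ellipse $\operatorname{Re}z=\text{const}\ge1/n$. On it, $|\zeta|,|\kappa|\ge1/n$ and $4|h|\le|\zeta|^2/2$.

By (8), $\tilde\Gamma$ solves the differential equation in (6) modulo $h^{n+1}$. The residues at $\zeta=\pm2i\sqrt h$ give $\tilde\Gamma(0,Y)=\cos(2\sqrt hY)$. For $Y=X$, the integrand is $\zeta^{-1}(1+o(1))$ at infinity, so $\tilde\Gamma(X,X)=1$. Formal uniqueness also holds with coefficients taken modulo $h^{n+1}$, and hence $\tilde\Gamma\equiv\Gamma\pmod{h^{n+1}}$.

*Step 3: estimates.* Let $y=\tanh z_0$ and $\sigma=\sqrt{1-y^2}$, and take the contour $\operatorname{Re}z=z_0+1/n$. On it,
$$
\kappa-y\zeta=\sigma\cosh(z-z_0),\qquad|\kappa-y\zeta|\le\sigma+1/n,\qquad|\kappa/\zeta|\le2n .
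$$
Consequently, $|g\,\tilde\Gamma(X,yX)|\le Cn\,e^{(1+\sigma)|X|}$ for $|X|\le n$ and $|h|\le h_0$. Cauchy's estimate on $|X|=n/(1+\sigma)$, $|h|=h_0$, together with Stirling's formula, yields
$$
|\gamma_l(y)|\le Cn^{3/2}\,h_0^{-l}\,\frac{(1+\sigma)^n}{n!}.
$$

For $h=0$ we have $v=0$. Expanding $\coth z=1+2\sum_{i\ge1}e^{-2\,i\,z}$, where $i$ now denotes a summation index, gives
$$
\Gamma(X,yX)\big|_{h=0}=I_0(\sigma X)+2\sum_{i\ge1}\Big(\frac{1-y}{1+y}\Big)^{i}I_{2i}(\sigma X).
$$
The modified Bessel functions have nonnegative Taylor coefficients. Keeping only $e^XI_0(\sigma X)$, we obtain
$$
\gamma_0(y)\ge\frac1{n!}\sum_{2i\le n}\binom n{2i}\binom{2i}i\frac{\sigma^{2i}}{4^i}\ge\frac1{n!}\max\Big(1,\frac{(1+\sigma)^n}{2(n+1)}\Big).
$$
The exponential factors in the upper and lower bounds agree, and (7) follows. ∎

## 4 Main Results

**Theorem 4.1.** *In both models and for every window $\Omega$, a finite signed measure $\rho$ on $\Theta$ with $\|\mathcal T\rho\|_\Omega=0$ is zero.*

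*Suppose further that $\Omega$ is early, $0<\varepsilon\le e^{-3}$, and $L=\log(1/\varepsilon)$.*

(a) *In the size-and-shape model,*
$$
c\,\frac{\log L}{L}\le E_\infty(\varepsilon)\le C\,\frac{\log L}{L},\qquad\frac cm\,\varepsilon^{1/m}\le E_m(\varepsilon)\le(Cm)^C\varepsilon^{1/m}\quad(1\le m<\infty).
$$

(b) *In the size model, for all $1\le m\le\infty$,*
$$
c\,\frac{\varepsilon^{1/m}}{\min(m,L)}\le E_m(\varepsilon)\le C\,\frac{\varepsilon^{1/m}}{\min(m,L)} .
$$

*The constants depend on neither $m$ nor $\varepsilon$.*

**Remark 4.2.** The lower bounds hold even if the whole cell is observed and the baselines are known. Thus discarding the ends of the cell and fitting the baselines affect only the constants.

We derive the theorem from two propositions about moments. In the size model, let $z=\lambda$, which ranges over an interval $Z$. In the size-and-shape model, let $z=(\beta,\lambda)$ and $Z=R$. In both cases $z$ is an analytic coordinate and $Z$ is convex. We put
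$$
M_n(\rho)=\max_{|\gamma|\le n}\Big|\int z^\gamma\,w\,d\rho\Big|,
$$
so that $M_n(\rho)\le C^n\|\rho\|_*$ for $n\ge1$. The symbol $B_n$ stands for a quantity of the form $C$ in the size model and $(Cn)^C$ in the size-and-shape model.

We also use propagation of smallness in the following standard form. Let $\mathcal U$ be a product of bounded convex domains in $\mathbb C$, let $Q\subset\mathcal U$ be a nondegenerate compact real box, and let $\mathcal K\subset\mathcal U$ be compact. Then there are $C,\theta$ such that every bounded holomorphic $F$ on $\mathcal U$ satisfies
$$
\sup_{\mathcal K}|F|\le C\,\|F\|_{L_2(Q)}^\theta\,\sup_{\mathcal U}|F|^{1-\theta}.\tag{9}
$$
To see this, one passes from $L_2(Q)$ to $L_\infty(Q)$ with Cauchy's gradient bound, and then applies the two-constants theorem in each variable.

**Proposition 4.3.** *Let $\Omega$ be early. There is $\theta\in(0,1)$ such that, for all $n\ge1$ and all finite signed measures $\rho$,*
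$$
M_n(\rho)\le B_n^n\,\|\mathcal T\rho\|_\Omega^\theta\,\|\rho\|_*^{1-\theta}.
$$

*Proof.* Normalize $\|\rho\|_*=1$, and put $f=\mathcal T\rho$ and $\varepsilon=\|f\|_\Omega$. We may assume $\varepsilon<1$.

*Step 1: from the data to the flux.* Let $\Phi=\int J\,d\rho$. We claim that, for $0<t_0\le T/4$,
$$
|\Phi|\le e^{C/t_0}\varepsilon^\theta\quad\text{on }[1,b]\times[t_0,4t_0].\tag{10}
$$
Subtract from $f$ its averages over $r\in I$ and over $t\in[t_0,4t_0]$, and add the double average. The resulting function $f^\circ$ has $L_2$-norm at most $\varepsilon$ on $I\times[t_0,4t_0]$.

By Lemma 3.1, $f^\circ(r,t_0t')$ is holomorphic and bounded by $e^{C/t_0}$ on a neighborhood of $[1,b]\times[1,4]$ that does not depend on $t_0$. By (9) and Cauchy's estimate, $\partial_r\partial_tf=\partial_r\partial_tf^\circ$ obeys a bound of the form (10). So does $\partial_tf$, because conservation of mass gives $\int_1^b\partial_tf\,r\,dr=0$. Since $\Phi=-\int_1^r\partial_tf\,r'dr'$, the claim follows.

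*Step 2: separating the powers of $\lambda$.* The functions
$$
F_j(x)=\int\lambda^jH_j(x,\beta)\,w\,d\rho
$$
are holomorphic and bounded by $C^{j+1}$ for $|x|<2\tau_0$.

Integrate (4) against $\rho$, and set $p=PNy^2$ with $y\in[1,2]$ and a constant $P\ge\max(1,1/T)$ to be chosen. After multiplication by $y^{2N}$, the two sums become a polynomial in $y$ of degree less than $4N$. The first sum contributes only powers below $2N$. For $j<N$, the coefficient of $y^{2N+2j}$ is therefore
$$
\frac{(-PN)^j}{j!}\,x^{2j+1}F_j(x),\qquad\text{where }\frac{(PN)^j}{j!}\ge1 .
$$
By the Bernstein–Walsh inequality, the coefficients of such a polynomial are at most $C^N$ times its maximum on $[1,2]$, with an absolute constant $C$. We apply (10) with $t_0=1/(16PN)$. With an absolute constant $C_0$, we obtain
$$
x^{2j+1}|F_j(x)|\le C_0^N\Big(e^{CPN}\varepsilon^\theta+(C_1/P)^N+(4C_1Px^2)^N\Big).
$$

Fix $P\ge eC_0C_1$, and then $x_0\in(0,\tau_0]$ with $4C_0C_1Px_0^2\le1/e$. It follows that
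$$
|F_j(x)|\le C^{j+1}\big(e^{C_2N}\varepsilon^\theta+e^{-N}\big),\qquad x_0/2\le x\le x_0.
$$
We have proved this for $N>j$. For $1\le N\le j$, it follows from the trivial bound on $F_j$ after enlarging $C$.

Choose $N=\lceil\theta\log(1/\varepsilon)/(C_2+1)\rceil$, or let $N\to\infty$ if $\varepsilon=0$. Then apply (9) in the variable $x$. With a smaller $\theta$, still independent of $j$,
$$
|F_j(x)|\le C^{j+1}\varepsilon^\theta\qquad\text{for all complex }|x|\le x_0.\tag{11}
$$
Since $F_j(0)=\frac1{2j+1}\int\lambda^jw\,d\rho$, this settles the size model.

*Step 3: separating the powers of $\beta$.* Fix $j\le n$, and let $m_i=\int\beta^i\lambda^jw\,d\rho$. By (11), the Taylor coefficients of $F_j$ of order $i\le n$ are at most $C^n\varepsilon^\theta$. Lemma 3.3 gives
$$
|m_i|\le\delta+\sum_{l=1}^i(Cn^7)^l\,|m_{i-l}|,\qquad\delta=(2n+1)\,n!\,C^n\varepsilon^\theta .
$$
By induction, $|m_i|\le(2Cn^7)^i\delta\le B_n^n\varepsilon^\theta$. ∎

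For sparse samples, $\|\rho\|_*$ is itself controlled by finitely many moments. The last factor in Proposition 4.3 can then be absorbed. For smooth $\phi$ on $Z$, we write $|\phi|_m=\max_{l\le m}\sup_Z\|\nabla^l\phi\|/l!$.

**Proposition 4.4.** *Let $\mu\in\mathcal P_k$, let $\nu$ be a finite nonnegative measure on $\Theta$, and let $\rho=\nu-\mu$. Then*
$$
\Big|\int\phi\,w\,d\rho\Big|\le C^k\,|\phi|_m\,M_{2k}(\rho)\tag{12}
$$
*holds with $m=2k$, and also with $m=2k-1$ if $\nu\in\mathcal P_k$. If $\Omega$ is early, then*
$$
\|\rho\|_*\le B_k^k\,\|\mathcal T\rho\|_\Omega .\tag{13}
$$

*Proof.* For nodes $z_1,\dots,z_{2k}\in Z$, not necessarily distinct, the Newton form of Kergin interpolation [11, 13] reads
$$
\phi(z)=\sum_{l=0}^{2k-1}\int_{[z_1,\dots,z_{l+1}]}\nabla^l\phi\,(z-z_1,\dots,z-z_l)+\int_{[z_1,\dots,z_{2k},z]}\nabla^{2k}\phi\,(z-z_1,\dots,z-z_{2k}).
$$
Here the derivative of order $l$ is integrated over the convex combinations of the $l+1$ indicated points, with total mass $1/l!$. The sum is a polynomial of degree less than $2k$, and the absolute values of its coefficients add up to at most $C^k|\phi|_{2k-1}$. The remainder vanishes at the nodes.

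If $\nu\in\mathcal P_k$, we choose nodes that cover both supports and obtain (12) with $m=2k-1$.

In general, choose $z_1,\dots,z_k$ covering the support of $\mu$, and use each point twice. The remainder is then bounded by $|\phi|_{2k}\,Q(z)$, where $Q=\prod_{i\le k}|z-z_i|^2$. Since $\nu\ge0$ and
$$
\int Q\,w\,d\nu=\int Q\,w\,d\rho\le C^kM_{2k}(\rho),
$$
we obtain (12) with $m=2k$.

Now let $F$ be holomorphic on $\mathcal O$ with $|F|\le1$. As a function of $z$, the quotient $F/w$ is holomorphic and bounded on a fixed neighborhood of $Z$, so $|F/w|_{2k}\le C^k$. By (12) and Proposition 4.3,
$$
\|\rho\|_*\le C^kM_{2k}(\rho)\le B_k^k\,\|\mathcal T\rho\|_\Omega^\theta\,\|\rho\|_*^{1-\theta}.
$$
Since $\theta$ does not depend on $k$, this implies (13). ∎

*Proof of Theorem 4.1.*

*Uniqueness.* If $\|\mathcal T\rho\|_\Omega=0$, then $\partial_r\partial_t\mathcal T\rho$ vanishes on $\Omega$. By Lemma 3.1, it vanishes on $[1,b]\times(0,\infty)$. Hence the seminorm of $\mathcal T\rho$ is zero on every early window. By Proposition 4.3, all moments of $w\rho$ vanish, and so $\rho=0$.

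*Upper bounds for $m=\infty$.* Let $\rho=\nu-\mu$ satisfy $\|\mathcal T\rho\|_\Omega\le\varepsilon$. Every test function in the definition of $d$ can be written on $\Theta$ as $\phi w$, where $\phi$ is a function of $z$ with $|\phi|,\operatorname{Lip}\phi\le C$ on the whole line or plane.

By Jackson's theorem, $\phi$ is within $C/n$ on $Z$ of a polynomial of degree at most $n$. This polynomial is bounded on $Z$, so its coefficients have absolute sum at most $C^n$. Since $\|\rho\|_*\le2$, Proposition 4.3 gives
$$
d(\mu,\nu)\le C/n+B_n^n\,\varepsilon^\theta .
$$
For large $L$, take $n=\lfloor cL\rfloor$ in the size model and $n=\lfloor cL/\log L\rfloor$ in the size-and-shape model, with $c$ small. The second term is then at most $\varepsilon^{\theta/2}$, and the claimed bounds follow. For bounded $L$ they are trivial.

*Upper bounds for $m<\infty$.* Let $\phi_h=\phi*\chi_h$, where $\chi$ is a Schwartz function of integral one with spectrum in the unit ball, and $\chi_h$ is its normalized dilate to scale $h$. Then $|\phi-\phi_h|\le Ch$, and Bernstein's inequality gives $\|\nabla^l\phi_h\|\le Ch^{1-l}$ for $l\ge1$. For $h\le1/m$, it follows that
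$$
|\phi_h|_m\le Ch^{1-m}/m!\le Ch\,\big(e/(hm)\big)^m .
$$
Combining (12), (13), and $M_{2k}(\rho)\le C^k\|\rho\|_*$, we obtain
$$
d(\mu,\nu)\le Ch+Ch\,\big(B_m/(hm)\big)^m\,\varepsilon .
$$
If $B_m\varepsilon^{1/m}\le1$, we take $h=B_m\varepsilon^{1/m}/m$ and get $d(\mu,\nu)\le CB_m\varepsilon^{1/m}/m$. Otherwise, $d(\mu,\nu)\le E_\infty(\varepsilon)\le B_m\varepsilon^{1/m}E_\infty(\varepsilon)$. These two estimates give the upper bounds in (a) and (b).

*Lower bounds.* Let $\mu^\circ$ and $\nu^\circ$ be the images under the cosine of the uniform distributions on $\{(2l+1)\pi/m\}_{0\le l<m}$ and $\{2l\pi/m\}_{0\le l<m}$. They have $\lceil m/2\rceil$ and $\lfloor m/2\rfloor+1$ atoms. Their moments of order less than $m$ agree, because both uniform distributions integrate trigonometric polynomials of degree less than $m$ exactly. A fixed fraction of the mass of $\nu^\circ$ lies at distance at least $c/m$ from the support of $\mu^\circ$.

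Transfer these measures to $\Theta$ by $y\mapsto s=s_*+\delta y$, where $s_*=(s_0+s_1)/2$ and $\delta$ is small. In the size-and-shape model, keep $D=D_0$. The resulting pair $\mu,\nu$ belongs to the class defining $E_{m'}$ for every $m'\ge m$. Testing with the distance to the support of $\mu$, truncated at one, gives $d(\mu,\nu)\ge c\delta/m$.

By Lemma 3.1(i), the map $s\mapsto K\in L_2((1,b)\times(0,T))$ is holomorphic and bounded near $s_*$. Its Taylor polynomial of degree $m-1$ is annihilated by $\nu-\mu$, so $\|\mathcal T(\nu-\mu)\|_{L_2}\le(C\delta)^m$. The choice $\delta=c\,\varepsilon^{1/m}$ gives
$$
E_{m'}(\varepsilon)\ge c\,\varepsilon^{1/m}/m\qquad\text{for all }m'\ge m .
$$
We use this with $m=m'$ and, when $m'>L$, with $m=\lceil L\rceil$. This proves the lower bounds in (b) and those for finite $m$ in (a).

Finally, for fixed $D$ the same map is entire in $s$, with norm at most $Ce^{C|s|^2}$. Keep $\delta$ fixed, and apply Cauchy's estimate on a circle of radius $\sqrt m$. For large $m$, this gives $\|\mathcal T(\nu-\mu)\|_{L_2}\le(C/m)^{m/2}$, which is at most $\varepsilon$ for some $m\le CL/\log L$. Hence $E_\infty(\varepsilon)\ge c\log L/L$ in the size-and-shape model. ∎

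## 5 Finitely Many Measurements

For a fixed number of species, neither an early window nor continuous observation is needed. Given a finite product grid $\Lambda$ of radii and times, define $\|\cdot\|_\Lambda$ in the same way as $\|\cdot\|_\Omega$, with $\ell_2(\Lambda)$ in place of $L_2(\Omega)$.

**Theorem 5.1.** *Consider either model, any window $\Omega$, and $k\ge1$. There are $\delta,C_k>0$ with the following property. Let $\|\cdot\|$ be $\|\cdot\|_\Omega$, or $\|\cdot\|_\Lambda$ for a finite product grid $\Lambda\subset\Omega$ that is $\delta$-dense in $\Omega$. Then*
$$
\Big|\int\phi\,d(\nu-\mu)\Big|\le C_k\,\|\phi\|_{C^{2k}}\,\|\mathcal T(\nu-\mu)\|\tag{14}
$$
*for all $\mu\in\mathcal P_k$, all finite measures $\nu\ge0$ on $\Theta$, and all smooth $\phi$. In particular, $\mu$ is the only nonnegative measure that fits its own data. Moreover,*
$$
d(\mu,\nu)\le C_k\|\mathcal T(\nu-\mu)\|^{1/m},
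$$
*with $m=2k$ for $\nu\in\mathcal P$ and $m=2k-1$ for $\nu\in\mathcal P_k$.*

*Proof.* It suffices to show $\|\rho\|_*\le C_k\|\mathcal T\rho\|$ for $\rho=\nu-\mu$. Then (14) follows from (12), and the bound on $d$ follows by smoothing as in the proof of Theorem 4.1.

Suppose that no such $\delta$ and $C_k$ exist. Then there are scalar multiples $\rho_n$ of such differences with $\|\rho_n\|_*=1$ whose data tend to zero, either in $\|\cdot\|_\Omega$ or on grids that become dense in $\Omega$. By Lemma 3.1(ii) and Montel's theorem, a subsequence of $\mathcal T\rho_n$ converges locally uniformly on $\mathcal R\times\mathcal S$ to a holomorphic function $f$.

In both cases, the mixed differences
$$
f(r,t)-f(r',t)-f(r,t')+f(r',t')
$$
vanish on $\Omega$, and hence everywhere. Thus $f=f_1(r)+f_2(t)$.

By Lemma 3.1(i), the functions $\mathcal T\rho_n(\cdot,t)$ are bounded in $L_2(1,b)$, uniformly for $0<t<1$. Dominated convergence shows that the subsequence converges to $f$ in $L_2(\Omega_0)$, where $\Omega_0=(1,b)\times(0,1)$. So $\|\mathcal T\rho_n\|_{\Omega_0}\to0$ along it, which contradicts (13). ∎

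## 6 Peak Recovery with $\ell_q$-Penalties

We return to the variational problem of [6], now without a grid on the parameters. Let $\|\cdot\|$ be one of the seminorms in Theorem 5.1. For a finite, purely atomic measure $\nu=\sum_nc_n\delta_{\vartheta_n}$ with distinct atoms and $c_n>0$, put
$$
\mathcal J_q(\nu)=\|f-\mathcal T\nu\|^2+\alpha\sum_nc_n^q .
$$
In this section, constants may also depend on $\mu$, $q$, and the seminorm.

**Theorem 6.1.** *Let $0\le q<1$, and let $\mu=\sum_{i=1}^ka_i\delta_{\vartheta_i}\in\mathcal P_k$ have exactly $k$ atoms. There are $C,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $\|f-\mathcal T\mu\|\le\varepsilon$, and $\alpha=\varepsilon$, then $\mathcal J_q$ has a minimizer. Every minimizer has exactly $k$ atoms, and after relabeling its masses and positions satisfy*
$$
|\hat a_i-a_i|+|\hat\vartheta_i-\vartheta_i|\le C\varepsilon,\qquad i=1,\dots,k.
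$$

*Proof.* Let $\mathcal J_q(\nu)\le\mathcal J_q(\mu)$, and put $\Delta=\|\mathcal T(\nu-\mu)\|$. Partition $\Theta$ into the Voronoi cells $\Theta_i$ of the points $\vartheta_i$, and let $b_i=\nu(\Theta_i)$. Choose smooth functions $\chi_i$ that equal $1$ near $\vartheta_i$ and $0$ near the other atoms of $\mu$. We apply (14) to $\prod_i|\vartheta-\vartheta_i|^2$, and then to $\chi_i$ and $(\vartheta-\vartheta_i)\chi_i$. Since $|\chi_i-\mathbf 1_{\Theta_i}|\le C\min_l|\vartheta-\vartheta_l|^2$, this gives
$$
\int_{\Theta_i}|\vartheta-\vartheta_i|^2d\nu+|b_i-a_i|+\Big|\int_{\Theta_i}(\vartheta-\vartheta_i)\,d\nu\Big|\le C\Delta .\tag{15}
$$
By subadditivity, $\sum_nc_n^q\ge\sum_ib_i^q\ge\sum_ia_i^q-C\Delta$, where $0^0=0$. Hence $\|f-\mathcal T\nu\|^2\le\varepsilon^2+C\varepsilon\Delta$. Together with $\Delta\le\|f-\mathcal T\nu\|+\varepsilon$, this shows that $\Delta$ and $\|f-\mathcal T\nu\|$ are at most $C\varepsilon$.

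Let $\nu'$ arise from $\nu$ by merging the mass in each cell at its barycenter. For small $\varepsilon$, (15) shows that $\nu'$ has exactly $k$ atoms, with masses and positions within $C\varepsilon$ of those of $\mu$.

Suppose $\nu\ne\nu'$. Let $e_i$ be the mass of $\Theta_i$ outside its heaviest atom, so that $e=\sum_ie_i>0$. The total second moment of $\nu$ about the barycenters is at most $C\varepsilon$ by (15). It is also at most $Ce$, by comparison with the second moment about the heaviest atoms. Taylor's formula gives
$$
\|\mathcal T(\nu-\nu')\|\le C\min(\varepsilon,e)\le C\varepsilon^{1-q}e^q .
$$
Merging therefore increases the squared residual by at most $C\varepsilon^{2-q}e^q$.

In a cell with $e_i>0$, the atoms can be split into two groups whose masses $y$ and $b_i-y$ satisfy $e_i/3\le y\le b_i-y$. Indeed, if the heaviest atom has mass at least $b_i/3$, it forms one group. Otherwise we collect atoms until their mass first reaches $b_i/3$. The sum of the $c_n^q$ in this cell is then at least
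$$
y^q+(b_i-y)^q\ge b_i^q+(1-q)\,y^q .
$$
Merging thus lowers the penalty term by at least $c\,\varepsilon\,e^q$. Since $q<1$, we obtain $\mathcal J_q(\nu')<\mathcal J_q(\nu)$ for small $\varepsilon$.

It follows that the infimum of $\mathcal J_q$ may be taken over the $k$-atomic measures whose parameters are within $C\varepsilon$ of those of $\mu$. This set is compact, and $\mathcal J_q$ is continuous on it. So a minimizer exists, and every minimizer lies in this set. ∎

**Remark 6.2.** Nonnegativity alone does not give this conclusion. Split an interior atom of $\mu$ into two halves, placed symmetrically at distance $c\sqrt\varepsilon$. The data change by at most $\varepsilon$, and the split measure fits the changed data exactly. It has a spurious peak and an error of order $\sqrt\varepsilon$. For small $\varepsilon$, it also minimizes $\mathcal J_q$ up to a factor $3$. Theorem 6.1 therefore does not extend to minimization up to a constant factor in the sense of [6].

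## 7 Conclusion

In the ideal noninteracting model, one sedimentation velocity run determines the joint distribution of size and shape. The attainable resolution is logarithmic in the noise for general samples and algebraic for sparse ones, and Theorem 4.1 gives the exact orders. For a fixed sparse sample, $\ell_q$-penalization with $q<1$ removes all spurious peaks and converges linearly in the noise. This gives a rigorous basis for the use of sparsity proposed in [6].

Several questions remain. We have not estimated how the constants depend on the rotor speed, and we have assumed that this speed is constant from the start. For windows that begin at a positive time, we obtain uniqueness and the rates for fixed $k$, but not the sharp logarithmic rate. In the size-and-shape model, the dependence on $k$ is determined only up to a polynomial factor. Finally, Theorem 6.1 concerns global minimizers, and we do not know whether the shrinkage iteration of [6] finds them.
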